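\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\up}[1]{\left\lceil #1\right\rceil_{\alpha}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Approximating Quantile Markov Decision Processes\\ in Time Nearly Linear in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
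\maketitle

\begin{abstract}
A quantile Markov decision process (QMDP) asks for a policy that maximizes the $\tau$-quantile of the cumulative reward. Exact dynamic programming takes time quadratic in the horizon $T$ even for small integer rewards, and so does the standard approximation scheme. We show that the quadratic cost disappears once the quantile level may carry a small relative error. Consider a model with $S$ states, $A$ actions, time-dependent data, and integer rewards of either sign. For all $\tau\ge\tau_0$ at once, we compute randomized policies whose $\tau$-quantile is at least the optimal $(1-\eps)\tau$-quantile. The expected number of arithmetic operations is $\Ot(TAS^4/\eps^4)$, and the size of the rewards and $1/\tau_0$ enter only polylogarithmically. Some error is needed: under the randomized strong exponential time hypothesis, an exact optimal quantile requires time $T^{2-o(1)}$ for time-dependent models with five states, two actions, and rewards in $\{0,1\}$. Our algorithm solves linear programs with signed transition weights, whose discretization error does not build up from period to period. It extends to lower-tail conditional value at risk and to discounted rewards, with an additional additive tolerance whose cost is polylogarithmic.
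\end{abstract}

\section{Introduction}

Backward induction maximizes the expected reward of a Markov decision process (MDP) in time proportional to the horizon $T$. A patient, a service provider, or a regulator may care less about the expectation than about the reward that can be secured with a stated probability. \citet{li2022} formalized this goal as the quantile Markov decision process (QMDP), and gave a dynamic program that returns the optimal quantile of the cumulative reward at every level $\tau$.

The quantile objective costs an extra factor of $T$. For $S$ states, $A$ actions, and integer rewards bounded by $R$, \citet[Proposition~1]{li2022} state the running time $O(AST\max(RT,S))$, because each value function can have on the order of $RT$ breakpoints. They suggest that this bound leaves little to gain in general, and they name large-scale problems as an open direction. Rounding the value functions removes the dependence on $R$ but keeps the extra factor of $T$. An error is made in every period, so a final accuracy of $\eps$ calls for about $T/\eps$ stored levels.

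This paper asks whether quantiles are inherently more expensive than expectations over long horizons. For exact answers they are, under a standard complexity hypothesis. If the level $\tau$ may be relaxed by any fixed relative amount, they are not: the dependence on $T$ becomes linear up to logarithmic factors.

\subsection{Main Contributions}

\textbf{A nearly linear algorithm.}
Let $v(\tau)$ be the optimal $\tau$-quantile of a finite-horizon MDP with integer rewards. For all $\tau\in[\tau_0,1]$ simultaneously, we compute a number $\hat v(\tau)$ and a randomized policy $\hat\pi_\tau$ with
\[
v\bigl((1-\eps)\tau\bigr)\ \le\ \hat v(\tau)\ \le\ \text{($\tau$-quantile under $\hat\pi_\tau$)}\ \le\ v(\tau),
\]
using $\Ot(TAS^4/\eps^4)$ arithmetic operations in expectation (Theorem~\ref{thm:main}). The notation $\Ot$ hides powers of the logarithms of $T,S,A,R,1/\eps$, and $1/\tau_0$. The only slack is in the level, and none is taken in the reward. Rewards may have either sign and may be given in binary. The data may change arbitrarily from one period to the next, and no mixing or continuity condition is imposed.

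\medskip
\noindent\textbf{Discretization without accumulated error.}
We place the accumulated reward on a grid and move it with polynomial interpolation weights, some of which are negative. The result is not an MDP, but its occupation-measure linear program is still well defined. We prove that this program solves the original problem up to a negligible additive term and a single shift by logarithmically many grid cells (Theorem~\ref{thm:lp}). A coarse-to-fine scheme then confines the grid to $\Ot(1/\eps)$ points per state and period.

\medskip
\noindent\textbf{The cost of exactness.}
Under the orthogonal vectors hypothesis, which follows from the randomized strong exponential time hypothesis (SETH), no algorithm achieves the guarantee above in time $O(T^{\beta_1}\eps^{-\beta_2})$ with $\beta_1+\beta_2<2$ (Theorem~\ref{thm:lower}). This holds for time-dependent models with five states, two actions, and rewards in $\{0,1\}$. Under that hypothesis the exponent $2$ of \citet{li2022} is therefore optimal for exact computation, and any nearly linear algorithm must pay a power of $1/\eps$.

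\subsection{Other Related Literature}

Threshold and risk objectives have long been handled by adding the accumulated reward to the state \citep{wu1999,bauerle2011}. \citet{ummels2013} studied the computation of quantiles with nonnegative rewards. \citet{li2022} augment the state with the quantile level instead, and \citet{hau2023,hau2024} refined that decomposition and developed a learning algorithm from it. With costs in binary, the exact threshold problem is PSPACE-complete for acyclic models \citep{haase2015}. Even evaluating a quantile of a fixed policy is PP-hard under Turing reductions \citep{haase2015,alipour2026}.

The closest algorithms round a monotone value function in every period. This is the method of $K$-approximation sets of \citet{halman2014}. Related ideas appear in risk-averse routing \citep{hoy2015} and in counting knapsack solutions \citep{gopalan2011}. Applied to QMDP, rounding to powers of $1+\eps/T$ gives our guarantee in time $\Ot(T^2AS^2/\eps)$. We know of no earlier algorithm that gives it in time subquadratic in $T$, even for fixed $S$, $A$, and $\eps$. \citet{feng2025} obtained a subquadratic scheme for counting knapsack solutions. That problem has no control but involves exponentially small probabilities, so neither result implies the other.

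Several of our tools are borrowed. Occupation-measure programs go back to \citet{manne1960}. They have been approximated through basis functions \citep{schweitzer1985,defarias2003} and through moments \citep{lasserre2008}. Mollification, which preserves one-sided Bellman inequalities, is central to the error analysis of \citet{krylov2000}; we apply it to occupation measures. High-order non-monotone schemes for Bellman equations are studied by \citet{warin2013} and \citet{bokanowski2016}. Our dyadic time blocks are those of \citet{fenwick1994}, and \citet{chan2011} used such blocks to limit the accumulation of noise. We solve our linear programs with the algorithm of \citet{dong2021}, taken as a black box.

\subsection{Illustration of the Method}

Suppose the accumulated reward is stored on the integers and a reward of $1/2$ arrives. Rounding it down loses $1/2$ each time. Splitting it evenly between $0$ and $1$ preserves the mean but adds variance $1/4$, so $T$ such steps blur the reward over about $\sqrt T$ cells. No nonnegative weights avoid both effects. The weights $(3/8,\,3/4,\,-1/8)$ on $(0,1,2)$ do: they have mean $1/2$ and variance zero. With $d$ signed weights, all moments of order below $d$ can be matched.

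Such weights are accurate only on smooth functions. They cannot safely be used in backward induction, where the value function has jumps and every optimization over actions can create a new kink. Occupation measures behave better. If the initial reward is perturbed once by a smooth noise that the policy ignores, then the occupation measures of all later periods are smooth. A linear program can search over these measures directly, and its nonnegativity constraints prevent it from exploiting the negative weights.

\smallskip
Section~\ref{sec:mdp} fixes the model. Section~\ref{sec:qmdp} states the main theorem and introduces the linear program. Section~\ref{sec:alg} gives the algorithm and the lower bound, Section~\ref{sec:ext} treats two extensions, and Section~\ref{sec:disc} lists open questions. The appendix contains all proofs.

\section{Markov Decision Process}\label{sec:mdp}

In each period $t=0,\dots,T-1$, the decision maker observes a state $s_t$ and chooses an action $a_t$. The next state is drawn from $p_t(\cdot\mid s_t,a_t)$, and the reward $r_t(s_t,a_t,s_{t+1})$ is collected. We call a pair $u=(t,s)$ with $0\le t\le T$ a \emph{node}. The reward from period $t$ onward is
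\[
X_t=\sum_{k=t}^{T-1}r_k(s_k,a_k,s_{k+1}).
\]
Policies may depend on the whole history and on private randomness. We write $\prob^\pi_u$ and $\E^\pi_u$ for the process started at node $u$ under policy $\pi$.

\subsection{Assumptions}

The following assumption is in force throughout.

\begin{assumption}[Finite Model]\label{as:model}
There are $S$ states and $A$ actions. The probabilities $p_t(s'\mid s,a)$ and the rewards $r_t(s,a,s')\in[-R,R]$, where $R\ge1$, are listed in the input for every $t$.
\end{assumption}

State-dependent action sets can be modeled by repeating actions. Our upper bounds count exact operations on real numbers at unit cost, and we do not analyze bit complexity. In each statement, $\Ot(\cdot)$ hides a polynomial in the logarithms of the size parameters and of the reciprocals of the tolerances that occur in it.

\section{Quantile Markov Decision Process}\label{sec:qmdp}

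\subsection{Quantile Objective and Main Result}

\begin{definition}
For $\tau\in(0,1]$, let $Q_\tau(X)=\inf\{x:\prob(X\le x)\ge\tau\}$. For a node $u=(t,s)$, write $Q^\pi_{u,\tau}$ for the $\tau$-quantile of $X_t$ under $\prob^\pi_u$. The optimal value is $v_u(\tau)=\max_\pi Q^\pi_{u,\tau}$.
\end{definition}

Since $X_t$ takes finitely many values, the maximum exists, and
\begin{equation}\label{eq:quantile}
Q^\pi_{u,\tau}\ge c\quad\Longleftrightarrow\quad \prob^\pi_u(X_t<c)<\tau .
\end{equation}

\begin{theorem}[All Quantiles in Nearly Linear Time]\label{thm:main}
Let $\eps\in(0,1/2]$ and $\tau_0,\zeta\in(0,1]$. With an expected number of $\Ot(TAS^4/\eps^4)$ operations, one can compute step functions $\hat v_u$ for all nodes $u$, together with a controller, with the following property. Given any node $u$ and any $\tau\in[\tau_0,1]$, the controller executes a randomized policy $\hat\pi$, using $\Ot(SA)$ operations per period, such that
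\begin{equation}\label{eq:main}
v_u\bigl((1-\eps)\tau\bigr)-\zeta\ \le\ \hat v_u(\tau)\ \le\ Q^{\hat\pi}_{u,\tau}\ \le\ v_u(\tau).
\end{equation}
The parameters $R$, $1/\tau_0$, and $1/\zeta$ enter the bounds polylogarithmically. If all rewards are integers, the term $\zeta$ in \eqref{eq:main} can be dropped.
\end{theorem}

\subsection{Value Function}

We obtain Theorem~\ref{thm:main} from a statement about monotone losses. A \emph{staircase} is a nonincreasing, right-continuous step function on $\R$ with finitely many jumps. Fix a staircase $\ell:\R\to[\theta,1]$, where $0<\theta\le1/2$, and define
\[
f_u(x)=\min_\pi\E^\pi_u\bigl[\ell(x+X_t)\bigr],\qquad u=(t,s).
\]
We call $x$ the \emph{wealth}; each reward is added to it. Every $f_u$ is nonincreasing with values in $[\theta,1]$. Ordinary backward induction on state and wealth gives $f_{(T,s)}=\ell$ and
\begin{equation}\label{eq:bellman}
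f_{(t,s)}(x)=\min_a\sum_{s'}p_t(s'\mid s,a)\,f_{(t+1,s')}\bigl(x+r_t(s,a,s')\bigr).
\end{equation}

\begin{theorem}[Monotone Losses]\label{thm:loss}
Suppose $\ell$ is given by a list of $n_\ell$ jumps, all in $[-2RT,2RT]$. Let $\eps\in(0,1/2]$ and $\zeta\in(0,1]$. With an expected number of $\Ot(n_\ell+TAS^4/\eps^4)$ operations, one can compute staircases $g_u$, each with $\Ot(1/\eps)$ jumps, such that
\[
f_u(x)\ \le\ g_u(x)\ \le\ (1+\eps)\,f_u(x-\zeta)\qquad\text{for all $u$ and $x$.}
\]
One also obtains a controller that, given $u$ and $x$, executes a policy of expected loss at most $g_u(x)$ with $\Ot(SA)$ operations per period. The parameters $R$, $1/\theta$, and $1/\zeta$ enter polylogarithmically.
\end{theorem}

Quantiles correspond to the loss that equals $1$ on the negative numbers and $\theta$ elsewhere. The floor $\theta$ lets us absorb very small additive errors into relative ones.

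\subsection{A Linear Program with Signed Transitions}\label{sec:lp}

The basic step of the algorithm is a stopping problem on a block of periods $t_0<t_1$. Each node $u$ of the block has a staircase $c_u:\R\to[0,1]$ and a set $D_u$, its \emph{window}, which is a finite union of bounded intervals. The windows of period $t_1$ are empty. At node $u$ with wealth $x$, a \emph{stopping policy} either chooses an action or stops and pays $c_u(x)$. It must stop by period $t_1$. It is \emph{confined} if it chooses an action only when $x\in D_u$. Fix a node $u_0$ of period $t_0$ and a wealth $x_0$, and let $W(u_0,x_0)$ be the least expected payment of a confined policy started there.

We use the integers as the grid; other mesh sizes are obtained by rescaling. Fix an integer $d\ge2$ and put $b=4(d+2)$. Let $\rho$ be the density of a sum of $d+2$ independent variables that are uniform on $[0,4]$, so $\rho$ vanishes outside $[0,b]$. For real $r$, let $I(r)=\{\lfloor r\rfloor,\dots,\lfloor r\rfloor+d-1\}$ and define the Lagrange weights
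\[
w_r(j)=\prod_{i\in I(r)\setminus\{j\}}\frac{r-i}{j-i}\quad\text{for }j\in I(r),\qquad w_r(j)=0\quad\text{for other }j\in\Z .
\]
Define two sets of grid points and a smoothed payment by
\[
K_u=\Z\cap\bigl(D_u+[0,b]\bigr),\qquad K_u^+=\Z\cap\bigl(D_u+[-b,2b]\bigr),\qquad \bar c_u(k)=\int\rho(y-k)\,c_u(y)\,dy .
\]

The variables are $\mu_{u,a}(k)$ for $k\in K_u$, and we set $\mu_{u,a}(k)=0$ for other $k$. They represent the mass that takes action $a$ at node $u$ and grid point $k$. The mass left to stop at $k\in\Z$ is
\begin{equation}\label{eq:sigma}
\sigma_u(k)=\ind\{u=u_0\}\,\rho(k-x_0)+\sum_{(u',a)\to u}p\sum_{l\in\Z}w_r(k-l)\,\mu_{u',a}(l)-\sum_a\mu_{u,a}(k).
\end{equation}
For $u=(t,s)$, the sum over $(u',a)\to u$ runs over all $u'=(t-1,s')$ and all actions $a$, with $p=p_{t-1}(s\mid s',a)$ and $r=r_{t-1}(s',a,s)$. It is empty when $t=t_0$. Each $\sigma_u$ has finite support and is affine in $\mu$. The linear program is
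\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad&\Phi(\mu)=\sum_u\sum_{k\in\Z}\bar c_u(k)\,\sigma_u(k)\\
\text{subject to}\quad&\sigma_u(k)\ge-2^{-d}\quad(k\in K_u^+),\qquad 0\le\mu_{u,a}(k)\le1\quad(k\in K_u).
\end{aligned}
\end{equation}

\subsection{Near-Optimal Value and Policy}

A feasible $\mu$ is turned into a policy by smoothing it. Define the nonnegative functions
\begin{gather*}
\psi(y)=\sum_k\rho(k-x_0)\rho(y-k),\qquad m_{u,a}(y)=\sum_k\mu_{u,a}(k)\rho(y-k),\qquad m_u=\sum_am_{u,a},\\
q_u(y)=\ind\{u=u_0\}\,\psi(y)+\sum_{(u',a)\to u}p\;m_{u',a}(y-r).
\end{gather*}
The policy $\pi(\mu)$ draws a \emph{virtual wealth} from the probability density $\psi$ and adds every later reward to it exactly. At node $u$ with virtual wealth $y$, it takes action $a$ with probability
\begin{equation}\label{eq:policy}
\frac{m_{u,a}(y)}{\max\{q_u(y),m_u(y)\}}\qquad(\text{with }0/0=0),
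\end{equation}
and it stops with the remaining probability. This policy need not be confined.

\begin{theorem}[Accuracy of the Linear Program]\label{thm:lp}
Let $n$ be at least $t_1-t_0$ and at least $\sum_u(A|K_u|+|K_u^+|)$.
\begin{itemize}
\item[(a)] Program \eqref{eq:lp} has a feasible point with $\Phi(\mu)\le W(u_0,x_0)+n2^{-d}$.
\item[(b)] Let $\mu$ be any feasible point. Started at $u_0$ with any true wealth $x\ge x_0+2b$, the policy $\pi(\mu)$ has expected payment at most $\Phi(\mu)+3n2^{-d}$.
\end{itemize}
\end{theorem}

The shift $2b=O(d)$ is paid once for the entire block. The length of the block appears only in terms multiplied by $2^{-d}$, so a logarithmic $d$ suffices. Both parts rest on the following estimate for the residual
\[
E_r(y)=\rho(y-r)-\sum_jw_r(j)\,\rho(y-j).
\]

\begin{lemma}\label{lem:kernel}
For all real $y$ and $r$, we have $\rho(y)\le1/4$ and
\[
\sum_{k\in\Z}\rho(y+k)=1,\qquad \sum_j|w_r(j)|\le2^{d-1},\qquad \sum_{k\in\Z}|E_r(y+k)|\le2^{-d},\qquad \int|E_r|\le2^{-d}.
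\]
\end{lemma}

\section{Algorithms and Computational Aspects}\label{sec:alg}

\subsection{Algorithm for the Stopping Problem}

Each variable of \eqref{eq:lp} appears only in constraints of two consecutive periods. The treewidth of the program is therefore governed by the size of a single period, and the following result applies.

\begin{fact}[{\citealp[Theorem~1.1]{dong2021}}]\label{fact:dly}
Consider $\min\{\mathbf c^\top\mathbf x:\mathbf M\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u\}$, where $\mathbf M$ has full row rank and $n$ columns. Join two rows of $\mathbf M$ when some column is nonzero in both, and suppose a tree decomposition of this graph of width $k$ is given. Suppose some feasible $\mathbf x$ satisfies $\mathbf l+\beta\le\mathbf x\le\mathbf u-\beta$, where $\beta>0$. For $0<\epsilon\le1/2$, a feasible point with objective within $\epsilon\|\mathbf c\|_2\|\mathbf u-\mathbf l\|_2$ of the minimum can be found in expected time $\Ot\bigl(nk^2\log(\|\mathbf u-\mathbf l\|_2/(\epsilon\beta))\bigr)$.
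\end{fact}

\begin{proposition}\label{prop:stop}
Suppose each $c_u$ has at most $N\ge1$ jumps and each $D_u$ is a union of at most $N$ intervals of length $\Delta$. Let $0<\delta\le\Delta$ and $0<\eta<1$. With an expected number of
\[
\Ot\bigl((t_1-t_0)\,AS^3\,(N\Delta/\delta)^3\bigr)
\]
operations, one can compute a number $L\le W(u_0,x_0)+\eta$ and a stopping policy whose expected payment from $u_0$ is at most $L$ for every initial wealth $x\ge x_0+\delta$. The policy uses $\Ot(SA)$ operations per period.
\end{proposition}

\subsection{Algorithm for QMDP}

Two difficulties remain. The wealth ranges over an interval of length about $RT$, so we must find small windows on which control matters. Finding them requires approximate values at all nodes, whereas one linear program gives a value at a single node and wealth.

We resolve the first difficulty by working from coarse to fine. Set
\[
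\lambda=\lfloor\log_2T\rfloor+1,\qquad J=\left\lceil\log_2\frac{2RT}{\zeta}\right\rceil,\qquad \alpha=\frac{\eps}{2(2\lambda J+1)},\qquad N=\left\lceil\frac{\ln(1/\theta)}{\ln(1+\alpha)}\right\rceil,
\]
so that $N=\Ot(1/\eps)$. The \emph{levels} are the numbers $(1+\alpha)^{-i}$ for $i=0,1,\dots$. For $z\in(0,1]$, let $\up z$ be the least level that is at least $z$. Then $z\le\up z\le(1+\alpha)z$.

\begin{definition}\label{def:table}
A \emph{$(\kappa,\Delta)$-table} is a family of staircases $g_u$, one for each node, whose values are levels and which satisfy the following for all $u$ and $x$:
\begin{itemize}
\item[(i)] a policy is specified whose expected loss from node $u$ and wealth $x$ is at most $g_u(x)$;
\item[(ii)] $g_u(x)\le\kappa f_u(x-\Delta)$.
\end{itemize}
\end{definition}

Property (i) gives $g_u\ge f_u\ge\theta$, so $g_u$ has at most $N$ jumps. A table determines the windows
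\begin{equation}\label{eq:window}
D_u=\{x:g_u(x)>g_u(x+\Delta)\}=\bigcup_{\text{jumps $y$ of $g_u$}}[y-\Delta,y).
\end{equation}
Outside its windows, the table has no error in the wealth coordinate:
\begin{equation}\label{eq:outside}
x\notin D_u\quad\Longrightarrow\quad g_u(x)=g_u(x+\Delta)\le\kappa f_u(x).
\end{equation}
A finer computation may thus stop as soon as the wealth leaves the window, and hand control to the existing table. A trajectory stops only once, so the factor $\kappa$ is paid only once.

We resolve the second difficulty with dyadic blocks. For $t<T$, let $t^+$ equal $t$ plus the largest power of two that divides $T-t$. The values of period $t$ are computed directly from those of period $t^+$. The chain $t,t^+,(t^+)^+,\dots$ reaches $T$ within $\lambda$ steps, and the blocks $[t,t^+]$ have total length at most $\lambda T$.

\begin{algorithm}[ht]
\caption{Approximate Value Functions for a Staircase Loss}\label{alg:main}
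\begin{algorithmic}[1]
\State $\Delta\gets2RT$, and $g_{(t,s)}(x)\gets\up{\ell(x-(T-t)R)}$ for all nodes
\For{$J$ rounds}
\State Form the windows \eqref{eq:window}; set $\delta\gets\Delta/(4\lambda)$ and $\eta\gets\alpha\theta$
\State $g'_{(T,s)}\gets\up{\ell}$ for all $s$
\For{$t=T-1,\dots,0$}
\State On the block $[t,t^+]$, use the payments $g'$ and empty windows in period $t^+$,
\Statex \hspace{4.5em} and the payments $g$ and windows \eqref{eq:window} in earlier periods
\For{each node $u$ of period $t$}
\For{$z\in\delta\Z\cap D_u$}
\State Apply Proposition~\ref{prop:stop} from $(u,z)$; store its value $L_{u,z}$ and its policy
\EndFor
\State $g'_u(x)\gets\up{\min\bigl(\{g_u(x)\}\cup\{L_{u,z}:z\in\delta\Z\cap D_u,\ z\le x-\delta\}\bigr)}$
\EndFor
\EndFor
\State Keep a copy of $g$ for the controller; set $g\gets g'$ and $\Delta\gets\Delta/2$
\EndFor
\State \textbf{return} $g$
\end{algorithmic}
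\end{algorithm}

\begin{proposition}\label{prop:round}
If $\kappa\ge1+\alpha$, one round of Algorithm~\ref{alg:main} turns a $(\kappa,\Delta)$-table into a $(\kappa(1+\alpha)^{2\lambda},\Delta/2)$-table. Its expected number of operations is $\Ot(TAS^4N^4)$.
\end{proposition}

Applying the proposition $J$ times gives Theorem~\ref{thm:loss}. The controller starts with the finest table. Each time its current stopping policy stops, it either starts the next dyadic block or moves permanently to the next coarser table.

\subsection{Complexity of Exact Solution}

The orthogonal vectors problem asks whether two lists of $n$ vectors in $\{0,1\}^m$ contain an orthogonal pair, with one vector from each list. The \emph{orthogonal vectors hypothesis} states that for every $c>0$ there is a $C$ such that no bounded-error randomized algorithm solves the problem for $m=\lceil C\log n\rceil$ in time $O(n^{2-c})$. On the word RAM it follows from randomized SETH \citep{williams2005}.

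\begin{theorem}[Lower Bound]\label{thm:lower}
Assume the orthogonal vectors hypothesis, and let $\beta_1,\beta_2\ge0$ satisfy $\beta_1+\beta_2<2$. No bounded-error algorithm running in time $O(T^{\beta_1}\eps^{-\beta_2})$ can return a number in $[v_u((1-\eps)\tau),v_u(\tau)]$ for a given initial node $u$, level $\tau\in[1/2,3/4]$, and $\eps\in(0,1/2]$. This holds for models with five states, two actions, rewards in $\{0,1\}$, and time-dependent rational probabilities of $O(\log T)$ bits. In particular, $v_u(\tau)$ cannot be computed exactly in time $O(T^{2-c})$ for any $c>0$.
\end{theorem}

The reduction stores the index of one vector in the wealth and selects the other vector through the time at which an action is taken. It uses only small integers, so it applies in any machine model for which the hypothesis is assumed.

\section{Extensions}\label{sec:ext}

\subsection{Conditional Value at Risk}

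We consider the risk-averse conditional value at risk (CVaR), which averages the lower tail of the reward. It differs from the upper-tail version in \citet{li2022}. By \citet{rockafellar2002},
\begin{equation}\label{eq:cvar}
\CVaR_\tau(X)=\frac1\tau\int_0^\tau Q_z(X)\,dz=\max_{c\in\R}\Bigl\{c-\frac1\tau\,\E(c-X)^+\Bigr\},
\end{equation}
and for bounded $X$ the maximum is attained at $c=Q_\tau(X)$. Let $C^\pi_u(\tau)$ be the CVaR of $X_t$ under $\prob^\pi_u$, and let $C_u(\tau)=\max_\pi C^\pi_u(\tau)$.

\begin{corollary}[CVaR]\label{cor:cvar}
Let $\eps\in(0,1/2]$ and $\tau_0,\zeta\in(0,1]$. After an expected $\Ot(TAS^4/\eps^4)$ operations, a further $\Ot(1/\eps)$ operations produce, for any given node $u$ and $\tau\in[\tau_0,1]$, a number $\hat C$ and a policy $\hat\pi$ with
\[
C_u\bigl((1-\eps)\tau\bigr)-\zeta\ \le\ \hat C\ \le\ C^{\hat\pi}_u(\tau)\ \le\ C_u(\tau).
\]
\end{corollary}

\subsection{Infinite-Horizon QMDP}

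Now let the data be stationary, with rewards in $[-R,R]$, and let $\gamma\in(0,1)$. Write $Q^{\pi,\gamma}_{s,\tau}$ for the $\tau$-quantile of $\sum_{t\ge0}\gamma^tr(s_t,a_t,s_{t+1})$ from state $s$, and put $v^\gamma_s(\tau)=\sup_\pi Q^{\pi,\gamma}_{s,\tau}$.

\begin{corollary}[Discounted Rewards]\label{cor:disc}
Let $\eps\in(0,1/2]$ and $\tau_0,\zeta\in(0,1]$. With an expected number of $\Ot\bigl(AS^4/((1-\gamma)\eps^4)\bigr)$ operations, one obtains, for all $s$ and all $\tau\in[\tau_0,1]$, a number $\hat v_s(\tau)$ and a policy $\hat\pi$ with
\[
v^\gamma_s\bigl((1-\eps)\tau\bigr)-\zeta\ \le\ \hat v_s(\tau)\ \le\ Q^{\hat\pi,\gamma}_{s,\tau}\ \le\ v^\gamma_s(\tau).
\]
\end{corollary}

In both corollaries the dependence on $1/\zeta$ is polylogarithmic. For comparison, \citet{brazdil2013} showed that when the level must be met exactly, the discounted value cannot be approximated in time polynomial in the input size and $\log(1/\zeta)$ unless $\mathrm P=\mathrm{NP}$.

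\section{Discussion}\label{sec:disc}

For fixed numbers of states and actions and bounded integer rewards, the exponent of the horizon in QMDP is now determined. It is $2$ for exact solution, assuming the orthogonal vectors hypothesis. It is $1$, in arithmetic operations, for any fixed level and any fixed relative error in that level. The upper bound uses two properties of the problem: rewards act on the wealth by translation, and the loss is monotone.

Our bound improves on $\Ot(T^2AS^2/\eps)$ only when $T$ exceeds $S^2/\eps^3$ by a sufficiently large polylogarithmic factor. We have not implemented the algorithm and make no claim about its practical speed. Three questions remain open. The exponent of $1/\eps$ in a nearly linear algorithm lies between $1$ (conditionally) and $4$. We do not know whether the factor $S^4$ can be lowered to the $S^2$ of ordinary backward induction. We also do not know whether the linear programming solver, which is the only randomized part of the preprocessing, can be replaced by a simple deterministic method.

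\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:kernel}}

Let $\phi=\frac14\ind_{[0,4)}$, so that $\rho$ is the $(d+2)$-fold convolution of $\phi$. We have $\phi\le1/4$ and $\sum_k\phi(y+k)=1$ for every $y$. Convolution with a probability density preserves both properties, so they hold for $\phi*\phi$ and for $\rho$.

The function $\phi*\phi$ is continuous, and $(\phi*F)'(y)=(F(y)-F(y-4))/4$ for continuous $F$. Hence $\rho$ is $d$ times continuously differentiable, with
\begin{equation}\label{eq:deriv}
\rho^{(d)}(y)=4^{-d}\sum_{i=0}^d(-1)^i\binom di(\phi*\phi)(y-4i),\qquad\text{so}\qquad\sum_k|\rho^{(d)}(y+k)|\le2^{-d}.
\end{equation}

Let $\xi=r-\lfloor r\rfloor\in[0,1)$. Then $|\xi-i|\le\max\{i,1\}$ for $0\le i\le d-1$, so the product of any subset of these $d$ factors is at most $(d-1)!$. It follows that $|w_r(\lfloor r\rfloor+j)|\le(d-1)!/(j!\,(d-1-j)!)$. Summing over $j$ gives $\sum_j|w_r(j)|\le2^{d-1}$.

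For a $d$ times continuously differentiable $F$, the interpolation error at $r$ equals $\prod_{i\in I(r)}(r-i)$ times the divided difference of $F$ at the points of $I(r)$ and $r$. By the Hermite--Genocchi formula \citep{deboor2005}, this divided difference is $\frac1{d!}\int F^{(d)}d\nu_r$, where $\nu_r$ is a probability measure that depends only on those points. Therefore
\[
\Bigl|F(r)-\sum_jw_r(j)F(j)\Bigr|\le\int|F^{(d)}(z)|\,\nu_r(dz).
\]
Taking $F(z)=\rho(y+k-z)$ gives $|E_r(y+k)|\le\int|\rho^{(d)}(y+k-z)|\,\nu_r(dz)$. Summing over $k$ and using \eqref{eq:deriv} gives $\sum_k|E_r(y+k)|\le2^{-d}$. Integrating this over $y\in[0,1)$ gives $\int|E_r|\le2^{-d}$. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}

\emph{Part (a).} Run an optimal confined policy from $(u_0,x_0)$. Let $M_{u,a}(\{x\})$ be the probability that it visits $u$ with wealth $x$ and takes action $a$. Let $Z_u(\{x\})$ be the probability that it stops at $u$ with wealth $x$. These measures have finite support, $M_{u,a}$ is supported in $D_u$, and $\sum_u\int c_u\,dZ_u=W(u_0,x_0)$. Define
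\[
\mu_{u,a}(k)=\int\rho(k-x)\,M_{u,a}(dx).
\]
This number lies in $[0,1]$ and vanishes unless $k\in K_u$.

The mass that arrives at $u$ either stops or takes an action. Integrating $\rho(k-\cdot)$ against this identity gives
\[
\int\rho(k-x)\,Z_u(dx)+\sum_a\mu_{u,a}(k)=\ind\{u=u_0\}\rho(k-x_0)+\sum_{(u',a)\to u}p\int\rho(k-x-r)\,M_{u',a}(dx).
\]
By the definition of $E_r$,
\[
\sum_lw_r(k-l)\,\mu_{u',a}(l)=\int\bigl[\rho(k-x-r)-E_r(k-x)\bigr]M_{u',a}(dx).
\]
Substituting both identities in \eqref{eq:sigma} yields
\[
\sigma_u(k)=\int\rho(k-x)\,Z_u(dx)-e_u(k),\qquad e_u(k)=\sum_{(u',a)\to u}p\int E_r(k-x)\,M_{u',a}(dx).
\]
The measures $M_{u',a}$ of one period have total mass at most one, and the probabilities $p$ leaving each pair $(u',a)$ sum to one. By Lemma~\ref{lem:kernel}, the sum of $|e_u(k)|$ over all $k$ and all nodes of one period is at most $2^{-d}$. In period $t_0$ it is zero. In particular $\sigma_u(k)\ge-2^{-d}$, so $\mu$ is feasible.

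If $\rho(k-x)>0$, then $k\ge x$. Since $c_u$ is nonincreasing, this gives $\bar c_u(k)\le c_u(k)\le c_u(x)$. Using $\sum_k\rho(k-x)=1$ and $0\le\bar c_u\le1$, we conclude that
\[
\Phi(\mu)\le\sum_u\int c_u\,dZ_u+(t_1-t_0)2^{-d}\le W(u_0,x_0)+n2^{-d}.
\]

\medskip
\noindent\emph{Part (b).} We first show that the smoothed flows nearly balance. Multiply \eqref{eq:sigma} by $\rho(y-k)$ and sum over $k$. Since $\sum_kw_r(k-l)\rho(y-k)=\rho(y-l-r)-E_r(y-l)$, we obtain
\begin{equation}\label{eq:smooth}
q_u(y)-m_u(y)=\sum_k\sigma_u(k)\rho(y-k)+\tilde e_u(y),\qquad \tilde e_u(y)=\sum_{(u',a)\to u}p\sum_l\mu_{u',a}(l)\,E_r(y-l).
\end{equation}
There are at most $n$ variables, each at most one, so Lemma~\ref{lem:kernel} gives $\sum_u\int|\tilde e_u|\le n2^{-d}$. Integrating \eqref{eq:smooth} against $c_u$ and summing over $u$ gives
\begin{equation}\label{eq:net}
\sum_u\int c_u\,(q_u-m_u)\le\Phi(\mu)+n2^{-d}.
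\end{equation}

Next we bound the excess of outflow over inflow. If $m_u(y)>q_u(y)$, then $m_u(y)>0$, so $y\in D_u+[0,2b]$. Every $k$ with $\rho(y-k)>0$ lies in $[y-b,y]$, and hence in $K_u^+$, where $\sigma_u(k)\ge-2^{-d}$. By \eqref{eq:smooth}, for every $y$,
\[
\bigl(m_u(y)-q_u(y)\bigr)^+\le2^{-d}\sum_{k\in K_u^+}\rho(y-k)+|\tilde e_u(y)|.
\]
Consequently
\begin{equation}\label{eq:excess}
\sum_u\int(m_u-q_u)^+\le2n2^{-d}.
\end{equation}

Now run $\pi(\mu)$. We claim that on the event that $u$ is visited, the virtual wealth has a sub-probability density bounded by $q_u$. This is true in period $t_0$. If it is true at $u'$, then by \eqref{eq:policy} the density on the event that action $a$ is taken at $u'$ is at most $m_{u',a}$. The claim for the next period then follows from the definition of $q_u$.

The density on the event of stopping at $u$ is thus at most
\[
q_u\Bigl(1-\frac{m_u}{\max\{q_u,m_u\}}\Bigr)=(q_u-m_u)^+=(q_u-m_u)+(m_u-q_u)^+ .
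\]
In period $t_1$ we have $m_u=0$, so the policy always stops. By \eqref{eq:net} and \eqref{eq:excess}, the expected value of $c_u$ at the final virtual wealth is at most $\Phi(\mu)+3n2^{-d}$.

Finally, $\psi$ is supported in $[x_0,x_0+2b]$, and the true and virtual wealths receive the same rewards. A true wealth that starts at $x\ge x_0+2b$ therefore never falls below the virtual wealth. Each $c_u$ is nonincreasing, so the same bound holds for the true payment. \qed

\subsection{Proof of Proposition~\ref{prop:stop}}

\emph{Parameters.} For $d\ge2$, put $K=6bN\Delta/\delta$ and $n=2TSAK$. Both are proportional to $d+2$. Choose the least $d\ge2$ with $5n2^{-d}\le\eta$; then $d=O(\log(2TSAN\Delta/(\delta\eta)))$. Measure wealth and rewards in units of $h=\delta/(2b)$, so that the shift in Theorem~\ref{thm:lp}(b) equals $\delta$ in the original units. Then
\[
|K_u|\le|K_u^+|\le N(\Delta/h+3b+1)\le K .
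\]
Hence $\sum_u(A|K_u|+|K_u^+|)\le2(t_1-t_0)SAK\le n$, and $n$ is admissible in Theorem~\ref{thm:lp}.

\emph{Standard form.} If \eqref{eq:lp} has no variables, there is nothing to solve. Otherwise, for each $k\in K_u^+$, introduce a slack variable through the equation $\xi_u(k)=\sigma_u(k)+2^{-d}$. Each equation has its own slack, so the matrix has full row rank. By Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:size}
\bigl|\sigma_u(k)-\ind\{u=u_0\}\rho(k-x_0)\bigr|\le(SA2^{d-1}+A)\|\mu\|_\infty\le SA2^d\|\mu\|_\infty .
\end{equation}
The bounds $0\le\xi_u(k)\le B$, with $B=SA2^d+2$, therefore describe the same feasible set as \eqref{eq:lp}.

Set every variable $\mu_{u,a}(k)$ equal to $\beta=2^{-2d-1}/(SA)$. By \eqref{eq:size}, all slacks then lie in $[2^{-d-1},B-1]$. This point is at distance at least $\beta$ from every bound, as Fact~\ref{fact:dly} requires.

A variable of period $t$ occurs only in equations of periods $t$ and $t+1$. Taking the equations of two consecutive periods as a bag gives a path decomposition of width less than $2SK$.

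\emph{Solution.} Apart from a constant, $\Phi$ is linear in $\mu$ with coefficients of absolute value at most $2^{d-1}+1\le2^d$. In the notation of Fact~\ref{fact:dly}, this gives $\|\mathbf c\|_2\|\mathbf u-\mathbf l\|_2\le n2^dB$. With $\epsilon=2^{-2d}/(nB)$, we obtain a feasible $\mu$ within $2^{-d}$ of the minimum. The expected time is $\Ot((t_1-t_0)SAK\cdot(SK)^2)$, which is the stated bound.

Return $\pi(\mu)$ and $L=\Phi(\mu)+3n2^{-d}$. Theorem~\ref{thm:lp}(a) gives $L\le W(u_0,x_0)+5n2^{-d}\le W(u_0,x_0)+\eta$. Theorem~\ref{thm:lp}(b) gives the guarantee for the policy.

\emph{Remaining costs.} The formula
\[
\rho(y)=\frac1{4^{d+2}(d+1)!}\sum_{i=0}^{d+2}(-1)^i\binom{d+2}i\bigl((y-4i)^+\bigr)^{d+1}
\]
evaluates $\rho$ and its antiderivative with a number of operations polynomial in $d$. One value $\bar c_u(k)$ thus costs $\Ot(N)$. Each variable enters at most $Sd+1$ of the expressions $\sigma_u(k)$. Writing down the program therefore costs $\Ot(SN)$ per variable, which is dominated by the cost of solving it.

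To sample from $\psi$, draw $k$ with probability $\rho(k-x_0)$ and add $d+2$ independent uniform variables on $[0,4]$. Evaluating \eqref{eq:policy} requires $O(SA)$ values of the functions $m_{u,a}$, and each is a sum of at most $b+1$ nonzero terms. \qed

\subsection{Proof of Proposition~\ref{prop:round}}

Let $\omega(t)$ be the number of ones in the binary expansion of $T-t$. Then $\omega(T)=0$, $\omega(t^+)=\omega(t)-1$, and $\omega(t)\le\lambda$. We show by backward induction on $t$ that, for every $u=(t,s)$, the function $g'_u$ is a staircase with property (i) of Definition~\ref{def:table}, and that
\begin{equation}\label{eq:induct}
g'_u(x)\le\kappa(1+\alpha)^{2\omega(t)}f_u\bigl(x-2\omega(t)\delta\bigr)\qquad\text{for all }x.
\end{equation}
Since $2\lambda\delta=\Delta/2$, this gives property (ii) with the stated parameters.

For $t=T$, the claim follows from $\ell\le\up\ell\le\kappa\ell$. Let $t<T$. By induction, the payments of period $t^+$ have at most $N$ jumps, so Proposition~\ref{prop:stop} applies to the block $[t,t^+]$.

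\emph{Property (i).} Consider the minimum that defines $g'_u(x)$. If it is attained by $g_u(x)$, use the policy of the old table. Otherwise it is attained by some $L_{u,z}$ with $x\ge z+\delta$, and we run the stopping policy stored with $L_{u,z}$. Suppose that policy stops at node $u'$ with true wealth $x'$. If $u'$ belongs to period $t^+$, continue with the policy for $g'_{u'}(x')$, which exists by induction. If not, continue with the policy for $g_{u'}(x')$. The continuation uses fresh randomness.

In either case the conditional expected loss is at most the payment of the stopping problem. The total expected loss is therefore at most $L_{u,z}$. This proves (i). It also shows that the minimum lies in $[\theta,1]$, so rounding it is well defined. The minimum is a staircase in $x$, and hence so is $g'_u$.

\emph{A bound on the stopping values.} Put $\kappa'=\kappa(1+\alpha)^{2\omega(t^+)}$ and $\delta'=2\omega(t^+)\delta$. Start from $u$ with wealth $z$, and let $(u_k,x_k)$ be the node and wealth in period $k$. Always take an action that attains the minimum in \eqref{eq:bellman} at $(u_k,x_k-\delta')$. Then $f_{u_k}(x_k-\delta')$ is a martingale. Stop at the first $k$ with $x_k\notin D_{u_k}$ or $k=t^+$. This is a confined policy.

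If it stops before $t^+$, then by \eqref{eq:outside} it pays at most $\kappa f_{u_k}(x_k)\le\kappa'f_{u_k}(x_k-\delta')$. If it stops at $t^+$, it pays at most $\kappa'f_{u_k}(x_k-\delta')$ by the induction hypothesis. Optional stopping gives $W(u,z)\le\kappa'f_u(z-\delta')$. Since $\eta=\alpha\theta$ and $f_u\ge\theta$,
\begin{equation}\label{eq:L}
L_{u,z}\le(1+\alpha)\kappa'f_u(z-\delta')\qquad(z\in\delta\Z\cap D_u).
\end{equation}

\emph{Proof of \eqref{eq:induct}.} Given $x$, let $z$ be the largest multiple of $\delta$ with $z\le x-\delta$, so that $z>x-2\delta$. If $z\in D_u$, the minimum defining $g'_u(x)$ is at most $L_{u,z}$, which is bounded by \eqref{eq:L}. If $z\notin D_u$, the minimum is at most $g_u(x)\le g_u(z)\le\kappa f_u(z)$, by \eqref{eq:outside}. In both cases it is at most $(1+\alpha)\kappa'f_u(x-2\delta-\delta')$. Rounding contributes one more factor $1+\alpha$, which gives \eqref{eq:induct}.

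\emph{Cost.} Each window contains at most $(4\lambda+1)N$ multiples of $\delta$. Since $\Delta/\delta=4\lambda$, each call to Proposition~\ref{prop:stop} costs $\Ot((t^+-t)AS^3N^3)$. For each $i<\lambda$, at most $T/2^i$ periods have $t^+-t=2^i$, so $\sum_t(t^+-t)\le\lambda T$. Summing over periods, states, and points $z$ gives $\Ot(TAS^4N^4)$. Forming $g'_u$ from the computed values costs only $\Ot(N)$ per node. \qed

\subsection{Proof of Theorem~\ref{thm:loss}}

Since $|X_t|\le(T-t)R$, every policy has loss at most $\ell(x-(T-t)R)$. Moreover,
\[
\ell\bigl(x-(T-t)R\bigr)\le\ell(x-RT)\le f_u(x-2RT).
\]
The initial family in Algorithm~\ref{alg:main} is therefore a $(1+\alpha,2RT)$-table, with an arbitrary policy. We round $\ell$ once, at cost $\Ot(n_\ell+N)$. By Proposition~\ref{prop:round}, $J$ rounds produce a $(\kappa,\Delta)$-table with
\[
\kappa=(1+\alpha)^{2\lambda J+1}\le e^{\eps/2}\le1+\eps,\qquad\Delta=2RT/2^J\le\zeta .
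\]
Their expected cost is $\Ot(JTAS^4N^4)=\Ot(TAS^4/\eps^4)$.

The count does not rely on taking integer parts of large numbers. Each jump of a new table at a nonterminal node lies within $\Delta$ of a jump of the old table. All windows therefore stay within $O(RT)$ of the origin. Every mesh size $h$ is at least $\zeta/(8\lambda b)$. Grid indices can thus be found by bisection in $\Ot(1)$ operations.

The controller follows the recursive description in the proof of property (i). It finds the term that attains a minimum by binary search in stored prefix minima. Within one period, it can finish a dyadic block at most once, and every other handover lowers the index of the round. There are thus at most $J+1$ handovers per period, each of cost $\Ot(SA)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\theta=\eps\tau_0/2$. Let $\ell(y)=1$ for $y<0$ and $\ell(y)=\theta$ for $y\ge0$. Apply Theorem~\ref{thm:loss} with accuracy $\eps/2$ and tolerance $\zeta$.

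Fix $u=(t,s)$ and $\tau\in[\tau_0,1]$, and let $c^*=v_u((1-\eps)\tau)$. By \eqref{eq:quantile}, we have $f_u(-c^*)<(1-\eps)\tau+\theta\le(1-\eps/2)\tau$. Hence
\[
g_u(-c^*+\zeta)\le(1+\eps/2)f_u(-c^*)<\tau .
\]
On the other hand, $g_u(x)\ge f_u(x)=1$ for $x<-RT$. Since $g_u$ is a staircase, the number
\[
\hat v_u(\tau)=\max\{c:g_u(-c)<\tau\}
\]
exists and is at least $c^*-\zeta$. As a function of $\tau$, it is a step function that can be read off from $g_u$.

Write $\hat v=\hat v_u(\tau)$, and let $\hat\pi$ be the controller's policy for wealth $-\hat v$. Then
\[
\prob^{\hat\pi}_u(X_t<\hat v)\le\E^{\hat\pi}_u\bigl[\ell(X_t-\hat v)\bigr]\le g_u(-\hat v)<\tau .
\]
By \eqref{eq:quantile}, $Q^{\hat\pi}_{u,\tau}\ge\hat v$. This proves \eqref{eq:main}.

If the rewards are integers, take $\zeta=1/2$ and report $\lceil\hat v\rceil$. Both $c^*$ and $Q^{\hat\pi}_{u,\tau}$ are integers, so $c^*\le\lceil\hat v\rceil\le Q^{\hat\pi}_{u,\tau}$. \qed

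\subsection{Proof of Theorem~\ref{thm:lower}}

The construction offsets each gain in wealth by a loss in probability. \citet{haase2015} use a similar exchange in their PSPACE-hardness proof.

Let $\mathbf a_0,\dots,\mathbf a_{n-1}$ and $\mathbf b_0,\dots,\mathbf b_{n-1}$ be an orthogonal vectors instance of dimension $O(\log n)$. We may assume that no $\mathbf b_j$ is zero. Append to every vector its own reversal, which preserves orthogonality, and let $m$ be the new dimension. The support of each $\mathbf b_j$, a subset of $\{1,\dots,m\}$ of size $|\mathbf b_j|$, now has mean $(m+1)/2$.

Put $U=nm$. Define $e:\{1,\dots,U\}\to\{0,1\}$ by $e(im+k)=\mathbf a_i(k)$ for $0\le i<n$ and $1\le k\le m$. Let
\[
G(y)=\frac{U-(m+1)/2+y-e(y)}{2U},\qquad y=1,\dots,U .
\]
This function is nondecreasing and takes values in $[0,1]$. Hence there is a random variable $Y\in\{0,\dots,U\}$ with $\prob(Y\ge U+1-y)=G(y)$ for all such $y$.

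\emph{Lotteries.} The states are \textsf{First}, \textsf{Second}, \textsf{Third}, \textsf{Pay}, and \textsf{Out}. The state \textsf{Out} is absorbing. A transition earns $1$ if it leads to \textsf{Pay}, and $0$ otherwise. A lottery pays $k\in\{0,\dots,H\}$ with probability $z_k$ and then moves to a designated exit state. With the remaining probability it moves to \textsf{Out} and pays nothing.

A lottery can be played in a block of $H+1$ periods, numbered $0,\dots,H$. In period $0$, it moves to \textsf{Out}, to the exit state, or to \textsf{Pay}, with probabilities $1-\sum_kz_k$, $z_0$, and $\sum_{k\ge1}z_k$. In period $l\ge1$, it moves from \textsf{Pay} to the exit state with probability $z_l/\sum_{k\ge l}z_k$, read as $1$ if the denominator vanishes, and otherwise stays in \textsf{Pay}. Any state for which no move is specified stays where it is.

\emph{The model.} The process starts in \textsf{First}. The two actions, \emph{play} and \emph{pass}, matter only at the start of a block. There are three stages.
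\begin{enumerate}
\item There are blocks $i=1,\dots,n-1$ of length $m+1$. In \textsf{First}, passing leads to \textsf{Second}. Playing starts a lottery that pays $m$ and exits to \textsf{First} with probability $(n+i-1)/(n+i)$, and otherwise leads to \textsf{Out}.
\item There are blocks $j=0,\dots,n-1$ of length $m+1$. In \textsf{First} or \textsf{Second}, passing does nothing. Playing starts a lottery that pays a uniformly random element of the support of $\mathbf b_j$ and exits to \textsf{Third}.
\item There is one block of length $U+1$. In \textsf{Third}, either action starts a lottery that pays $Y$ and exits to \textsf{Out}.
\end{enumerate}
Thus $T=O(nm)$, all probabilities have $O(\log T)$ bits, and the model can be written down in time $\Ot(n)$.

\emph{Success probabilities.} Call the event $X_0\ge U+1$ a success. At most $U$ can be earned before Stage~3, so success requires reaching \textsf{Third}. Until a deterministic policy plays in Stage~2, the only randomness it observes is whether it has been sent to \textsf{Out}. A deterministic policy that can succeed is therefore described by the number $i\in\{0,\dots,n-1\}$ of lotteries it plays in Stage~1 and the block $j$ in which it plays in Stage~2.

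Such a policy survives Stage~1 with probability $n/(n+i)$. Since $U+im=m(n+i)$, its success probability is
\[
\frac n{n+i}\cdot\frac1{|\mathbf b_j|}\sum_{k:\,\mathbf b_j(k)=1}G(im+k)
=\frac n{n+i}\cdot\frac{U+im-\langle\mathbf a_i,\mathbf b_j\rangle/|\mathbf b_j|}{2U}
=\frac12-\frac{\langle\mathbf a_i,\mathbf b_j\rangle}{2m(n+i)|\mathbf b_j|}.
\]
Randomized policies give mixtures of these values and zero.

Put $\eps=1/(4nm^2)$ and $\tau=1/2+\eps$. Then $\tau\le3/4$ and $(1-\eps)\tau>1/2$. If an orthogonal pair exists, some policy fails with probability exactly $1/2$, and \eqref{eq:quantile} gives $v_u((1-\eps)\tau)\ge U+1$. If none exists, every policy fails with probability at least $\tau$, so $v_u(\tau)\le U$. Any number in $[v_u((1-\eps)\tau),v_u(\tau)]$ thus decides the instance.

Both $T$ and $1/\eps$ are $O(n\log^2n)$. An algorithm as in the statement would therefore solve orthogonal vectors in time $O(n^{2-c})$, for some $c>0$ that depends only on $\beta_1+\beta_2$. This contradicts the hypothesis. The exact value $v_u(\tau)$ lies in the interval, so the last assertion is the case $\beta_2=0$. \qed

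\subsection{Proof of Corollary~\ref{cor:cvar}}

Put $H=2RT$ and $\theta=\zeta\tau_0/(4H)$, and define $\ell_0(y)=\min\{1,\max\{\theta,-y/H\}\}$. Let $\ell$ be $\ell_0$ rounded up to an integer power of $1+\eps/3$. This is a staircase with values in $[\theta,1]$ and with $\Ot(1/\eps)$ jumps, all in $[-H,0]$. For $c\le RT$ we have $c-X_t\le H$, so
\begin{equation}\label{eq:shortfall}
(c-X_t)^+\le H\ell(X_t-c)\le(1+\eps/3)\bigl((c-X_t)^++H\theta\bigr).
\end{equation}
Apply Theorem~\ref{thm:loss} with accuracy $\eps/3$ and tolerance $\zeta/2$, and set
\[
\hat C=\max_{c\le RT}\bigl\{c-Hg_u(-c)/\tau\bigr\}.
\]
The map $c\mapsto g_u(-c)$ is a nondecreasing, left-continuous step function. The maximum is therefore attained at one of its jumps or at $RT$, and it can be found in $\Ot(1/\eps)$ operations. Let $\hat c$ be a maximizer, and let $\hat\pi$ be the controller's policy for wealth $-\hat c$. By \eqref{eq:cvar} and the first inequality in \eqref{eq:shortfall}, $C_u^{\hat\pi}(\tau)\ge\hat C$.

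For the lower bound, put $\tau'=(1-\eps)\tau\ge\tau_0/2$. Choose a policy $\pi^*$ and $c^*\le RT$ with $C_u(\tau')=c^*-\E^{\pi^*}_u(c^*-X_t)^+/\tau'$. For $c=c^*-\zeta/2$, the second inequality in \eqref{eq:shortfall} gives
\[
Hg_u(-c)\le(1+\eps/3)Hf_u(-c^*)\le(1+\eps/3)^2\bigl(\E^{\pi^*}_u(c^*-X_t)^++H\theta\bigr).
\]
Since $(1+\eps/3)^2\le1/(1-\eps)$, we obtain $\hat C\ge C_u(\tau')-\zeta/2-H\theta/\tau'\ge C_u(\tau')-\zeta$. \qed

\subsection{Proof of Corollary~\ref{cor:disc}}

Let $T=\bigl\lceil(1-\gamma)^{-1}\ln\bigl(3R/(\zeta(1-\gamma))\bigr)\bigr\rceil$. The discounted reward from period $T$ onward has absolute value at most $R\gamma^T/(1-\gamma)\le\zeta/3$. Truncation at $T$ therefore changes every quantile of every policy by at most $\zeta/3$.

Apply Theorem~\ref{thm:main} with rewards $r_t=\gamma^tr$ and tolerance $\zeta/3$. Extend its policies arbitrarily after period $T$, and report $\hat v_s(\tau)=\hat v_{(0,s)}(\tau)-\zeta/3$. The discounted $\tau$-quantile of the policy is at least this number. Moreover,
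\[
\hat v_s(\tau)\ge v_{(0,s)}\bigl((1-\eps)\tau\bigr)-2\zeta/3\ge v^\gamma_s\bigl((1-\eps)\tau\bigr)-\zeta .
\]
The operation count follows from $T=\Ot(1/(1-\gamma))$. \qed

\end{document}
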